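# Sequential learning and control: A short proof of robust performance after long exploration

Claude

*Autonomous unpublished manuscript*

**Abstract**—Venkatasubramanian, Köhler, Berberich and Allgöwer design a harmonic exploration input and a gain-scheduled controller with one semidefinite program. Under the standing assumption that the exploration time $T$ tends to infinity, their main theorem guarantees a prescribed $H_2$ performance with probability $1-3\delta$. We give a short, self-contained proof in their setting: Gaussian noise, a Gaussian prior whose credibility ellipsoid consists of stable systems with a known frequency-response bound, and their amplitude convention for the input. One variance computation replaces the spectral analysis of the noise, and one substitution into the synthesis inequality replaces the theory of parameter-varying systems. Without neglecting transients, we obtain the probability $1-2\delta-\kappa/T$, with an explicit constant $\kappa$ that does not depend on the input amplitudes. This is at least $1-3\delta$ for all $T\ge\kappa/\delta$. An example shows that some lower bound on $T$ is necessary.

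## I. Introduction

An input applied to an uncertain system both moves the state and reveals the dynamics. Dual control [2] seeks to use the two effects together. A tractable approach is to explore first and apply a robust controller afterwards, with the experiment tailored to that controller [3]–[6].

The design in [1] gives such a scheme an a priori guarantee. A semidefinite program (SDP) returns the amplitudes of a multisine input and a controller that is scheduled on the future parameter estimate. Under the standing assumption $T\to\infty$, the main result [1, Thm. 2] states that this controller meets an $H_2$ specification with probability $1-3\delta$.

The proof in [1] draws on two theories. For exploration, it uses sub-Gaussian spectral lines [7], a tail bound for the Fourier coefficients of the noise, and a robust bound on the noise transfer matrix. For control, it uses the well-posedness and performance theorems for linear parameter-varying (LPV) systems [8]. Later works treat energy-bounded disturbances [9] and transients [10]. They keep the spectral argument and obtain different exploration programs. We are not aware of another proof of [1, Thm. 2].

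We prove the theorem, for the unchanged algorithm, without either theory. The spectral argument treats the noise as a signal that may cancel the input at each frequency. However, noise can only increase the *expected* excitation, and the relative variance of the excitation is $O(1/T)$ whatever the input. Hence no bound on the spectrum of the noise is needed. In the control part, the multipliers cancel when the synthesis inequality is evaluated at a suitable vector. The resulting scalar inequality gives well-posedness, stability and performance.

Under the assumptions of [1], stated below as Assumptions 1–3, the guarantee holds for every $T$ above an explicit threshold. The posterior bound, due to [4], and the projection step, due to [1], are retained, and their short proofs are included.

## II. Problem Statement

*Notation:* We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ for the usual vector norms, and $(\cdot)^{\mathsf H}$ for the conjugate transpose. Tuples of vectors are stacked into columns. For a matrix $\Delta$ and $D\succ0$, let $\|\Delta\|_D^2=\operatorname{tr}(\Delta D\Delta^\top)$. This norm comes from an inner product, and $\|\Delta\|_D\le1$ implies $\Delta D\Delta^\top\preceq I$.

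### A. Setting

The system is

$$x_{k+1}=A_{\rm tr}x_k+B_{\rm tr}u_k+w_k,\qquad w_k\overset{\rm i.i.d.}{\sim}\mathcal N(0,\sigma_{\rm w}^2I),\tag{1}$$

with measured state $x_k\in\mathbb R^{n_{\rm x}}$, input $u_k\in\mathbb R^{n_{\rm u}}$, known $\sigma_{\rm w}>0$ and a given initial state $x_0$. Let $\theta_{\rm tr}=[A_{\rm tr},B_{\rm tr}]$ and $\phi_k=(x_k,u_k)\in\mathbb R^{n_\phi}$.

*Control goal:* The performance output is $z_k=Cx_k$, with $C$ known.

**Definition 1.** The feedback $u_k=Kx_k$ achieves the $H_2$ performance bound $\gamma_{\rm p}$ if the closed loop, started at zero with the system matrices and $K$ held fixed, satisfies

$$\lim_{k\to\infty}\mathbb E\|z_k\|^2<\gamma_{\rm p}^2\sigma_{\rm w}^2.\tag{2}$$

The goal is to achieve (2) with high probability after $T$ steps of exploration. Section III bounds the estimation error in terms of the excitation, and Section IV bounds the excitation. Section V turns error bounds into performance, and Section VI combines these results.

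## III. Preliminaries

**Assumption 1.** The parameter $\theta_{\rm tr}$ is independent of the noise, and $\operatorname{vec}\theta_{\rm tr}\sim\mathcal N(\operatorname{vec}\hat\theta_0,(\tilde D_0\otimes I)^{-1})$, where $\hat\theta_0=[\hat A_0,\hat B_0]$ and $\tilde D_0\succ0$.

Fix $\delta\in(0,1)$, and let $c_\delta$ be the $(1-\delta)$-quantile of the $\chi^2_{n_{\rm x}n_\phi}$ distribution. Set $\bar c=c_\delta\sigma_{\rm w}^2$, $D_0=\tilde D_0/c_\delta$, and

$$D_T=\frac1{\bar c}\sum_{k=0}^{T-1}\phi_k\phi_k^\top,\qquad \mathbf\Theta_0=\{\theta:\|\theta-\hat\theta_0\|_{D_0}\le1\}.$$

The maximum a posteriori estimate $\hat\theta_T$ is the minimizer of

$$J(\theta)=\|\theta-\hat\theta_0\|_{D_0}^2+\frac1{\bar c}\sum_{k=0}^{T-1}\|x_{k+1}-\theta\phi_k\|^2 .$$

**Lemma 1** (cf. [4]). *Let Assumption 1 hold. For every $T$ and every deterministic input, each of the events*

$$\theta_{\rm tr}\in\mathbf\Theta_0,\qquad \|\theta_{\rm tr}-\hat\theta_T\|_{D_0+D_T}\le1\tag{3}$$

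*has probability $1-\delta$.*

*Proof.* The joint density of $(\theta_{\rm tr},x_1,\dots,x_T)$ is proportional to $e^{-c_\delta J/2}$, and $J(\theta)=J(\hat\theta_T)+\|\theta-\hat\theta_T\|^2_{D_0+D_T}$. Given the data, $c_\delta\|\theta_{\rm tr}-\hat\theta_T\|^2_{D_0+D_T}$ therefore has the $\chi^2_{n_{\rm x}n_\phi}$ distribution. The first event is the case $T=0$. ∎

## IV. Targeted Exploration

This section recalls the exploration constraint of [1] and shows that it yields the planned excitation.

### A. Exploration strategy

Choose $L$ distinct frequencies $\omega_i\in\{0,1/T,\dots,(T-1)/T\}$ and apply

$$u_k=\sum_{i=1}^La_i\cos(2\pi\omega_ik),\qquad k=0,\dots,T-1,\tag{4}$$

with $a_i\in\mathbb R^{n_{\rm u}}$. Let $U_{\rm e}=\operatorname{diag}(a_1,\dots,a_L)\in\mathbb R^{Ln_{\rm u}\times L}$ and $\zeta_i=e^{j2\pi\omega_i}$. For $\theta=[A,B]$, define

$$V_i=\begin{bmatrix}(\zeta_iI-A)^{-1}B\\ I\end{bmatrix},\qquad V=[V_1,\dots,V_L],$$

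and let $\hat V$ be the value of $V$ at $\hat\theta_0$.

**Assumption 2.** For every $\theta\in\mathbf\Theta_0$, the matrix $A$ is Schur stable and

$$(V-\hat V)(V-\hat V)^{\mathsf H}\preceq\Gamma_{\rm v}.\tag{5}$$

This is the stability requirement of [1, Sec. IV-A], together with the defining property of the matrix $\Gamma_{\rm v}$ in [1, (36)].

**Assumption 3.** Mirrored frequencies, $\omega_i+\omega_{i'}=1$, have equal amplitudes $a_i=a_{i'}$. If $L=1$, then $\omega_1\in\{0,\frac12\}$ or $a_1=0$.

Assumption 3 follows from the convention in [1, Sec. IV-A] that the Fourier coefficient $\frac1T\sum_ku_k\zeta_i^{-k}$ equals $a_i$. Indeed, for $\omega_i\notin\{0,\frac12\}$ this coefficient is $(a_i+a_{i'})/2$, with $a_{i'}=0$ if the mirrored frequency is not selected. The assumption prevents two cosines in (4) from cancelling.

Given $\epsilon\in(0,1)$, a candidate $\tilde U\in\mathbb R^{Ln_{\rm u}\times L}$ and a noise margin $l\ge0$, the exploration constraint on $U_{\rm e}$, a real symmetric $\overline D_T$ and $\tau\ge0$ is

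$$\begin{bmatrix}(1-\epsilon)(U_{\rm e}\tilde U^\top+\tilde UU_{\rm e}^\top-\tilde U\tilde U^\top)&0\\0&-\frac{1-\epsilon}{\epsilon}l^2I-\frac{\bar cL}{T}\overline D_T\end{bmatrix}-\tau\begin{bmatrix}-I&\hat V^{\mathsf H}\\ \hat V&\Gamma_{\rm v}-\hat V\hat V^{\mathsf H}\end{bmatrix}\succeq0.\tag{6}$$

This is [1, (31)], with the transposes placed as in [1, (45)] so that the dimensions agree. A particular $l$ is computed in [1]. Here any $l\ge0$ is allowed.

### B. Bound on finite excitation

Let $A_{\rm c}$ be the companion matrix of the characteristic polynomial of $A$, with ones on the superdiagonal. Define

$$h=\sup_{\theta\in\mathbf\Theta_0}\sum_{k\ge0}\big(\|A^k\|+\|A_{\rm c}^k\|\big),\qquad \kappa=\frac{(32n_\phi^2+2L^2)\,h^2}{\epsilon^2}.\tag{7}$$

These constants are finite, since powers decay at a uniform geometric rate on a compact set of Schur stable matrices. They depend only on $\mathbf\Theta_0$, $L$ and $\epsilon$, and they do not enter the algorithm.

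**Theorem 1.** *Let Assumptions 1–3 and (6) hold, and apply the input (4). For every $\theta\in\mathbf\Theta_0$,*

$$\mathbb P\big(D_T\succeq\overline D_T\mid\theta_{\rm tr}=\theta\big)\ge1-\kappa/T.$$

*Proof.* Fix $\theta_{\rm tr}=[A,B]\in\mathbf\Theta_0$. We may assume $T>\kappa$, so that $T\ge\max(2,n_{\rm x})$. Let $Q=\bar cD_T$ and $\bar Q=\mathbb EQ$.

For a real vector $\xi=(\xi_{\rm x},\xi_{\rm u})$, the sequence $y=(\xi^\top\phi_k)_{k=0}^{T-1}$ is Gaussian. Denote its mean by $m$ and its covariance by $\Sigma$. Then

$$\xi^\top Q\xi=\|y\|^2,\qquad \xi^\top\bar Q\xi=\|m\|^2+\operatorname{tr}\Sigma.$$

Let $s\in\mathbb C^L$ have entries $s_i=\xi^\top V_ia_i$.

**Part I (constraint).** Evaluate (6) at $(b,\xi)$ with $b=V^{\mathsf H}\xi$. The matrix multiplied by $\tau$ gives $\xi^\top\Gamma_{\rm v}\xi-\|(V-\hat V)^{\mathsf H}\xi\|^2$, which is nonnegative by (5). The upper left block of the first matrix gives $(1-\epsilon)(\|s\|^2-\|(U_{\rm e}-\tilde U)^\top b\|^2)$. Hence

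$$\bar c\,\xi^\top\overline D_T\xi\le(1-\epsilon)\frac TL\Big(\|s\|^2-\frac{l^2}{\epsilon}\|\xi\|^2\Big).\tag{8}$$

**Part II (mean).** The mean is a periodic response plus a transient: $m=p+t$, where

$$p_k=\sum_i\operatorname{Re}(s_i\zeta_i^k),\qquad t_k=\xi_{\rm x}^\top A^ke$$

for some vector $e$.

Sinusoids of distinct frequencies are orthogonal on $\{0,\dots,T-1\}$ unless the frequencies are mirrored. A frequency $0$ or $\frac12$ contributes $T|s_i|^2$ to $\|p\|^2$. A mirrored pair has $s_{i'}=\overline{s_i}$ and contributes $T(|s_i|^2+|s_{i'}|^2)$. Any other frequency contributes $T|s_i|^2/2$. By Assumption 3, $\|p\|^2\ge\frac TL\|s\|^2$. Also, $\|p\|_\infty^2\le L\|s\|^2$ by the Cauchy–Schwarz inequality.

By the Cayley–Hamilton theorem, $t_k$ is the first entry of $A_{\rm c}^k(t_0,\dots,t_{n_{\rm x}-1})$, so $\|t\|_1\le h\|t\|$. Therefore

$$\|m\|^2\ge\|p\|^2-2h\|p\|_\infty\|t\|+\|t\|^2\ge\|p\|^2-h^2\|p\|_\infty^2.$$

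Since $T\ge2L^2h^2/\epsilon$, we obtain

$$\xi^\top\bar Q\xi\ge\Big(\frac TL-Lh^2\Big)\|s\|^2\ge\Big(1-\frac\epsilon2\Big)\frac TL\|s\|^2.$$

Together with (8) and $(1-\frac\epsilon2)^2\ge1-\epsilon$, this gives

$$\bar c\,\overline D_T\preceq\big(1-\tfrac\epsilon2\big)\bar Q.\tag{9}$$

**Part III (variance).** We have $y_k-m_k=\sum_{i<k}\xi_{\rm x}^\top A^{k-1-i}w_i$. This convolution has gain at most $h\|\xi_{\rm x}\|$, so $\|\Sigma\|\le h^2\sigma_{\rm w}^2\|\xi_{\rm x}\|^2$. The terms $i=k-1$ alone give $\operatorname{tr}\Sigma\ge(T-1)\sigma_{\rm w}^2\|\xi_{\rm x}\|^2$. Thus $\|\Sigma\|\le\frac{2h^2}T\operatorname{tr}\Sigma$, and the variance formula for a Gaussian quadratic form yields

$$\operatorname{Var}(\xi^\top Q\xi)=4m^\top\Sigma m+2\operatorname{tr}\Sigma^2\le4\|\Sigma\|\,\xi^\top\bar Q\xi\le\frac{8h^2}{T}(\xi^\top\bar Q\xi)^2.\tag{10}$$

Let $F=\bar Q^{-1/2}(Q-\bar Q)\bar Q^{-1/2}$, using the pseudoinverse if $\bar Q$ is singular. Almost surely $Q$ vanishes on $\ker\bar Q$, so $Q\succeq(1-\|F\|)\bar Q$.

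By (10), $\mathbb E(v^\top Fv)^2\le8h^2/T$ for every unit vector $v$. Each entry of $F$ is such a form, or half the difference of two of them, and so obeys the same bound. Hence $\mathbb E\|F\|^2\le8n_\phi^2h^2/T$. Markov's inequality gives $\mathbb P(\|F\|>\epsilon/2)\le\kappa/T$. Outside this event, (9) implies $Q\succeq\bar c\,\overline D_T$. ∎

## V. Robust Gain-Scheduling Design

Let $\overline D_{\rm post}=D_0+\overline D_T$ and $\lambda_{\rm s},\lambda_{\rm u}>0$. The synthesis constraints of [1] on $K_{\rm s}$, $M$ and symmetric $N$, $Z$ are

$$\begin{bmatrix}-P_1&G^\top\\G&-P_2\end{bmatrix}\prec0,\qquad\begin{bmatrix}N&NC^\top\\CN&Z\end{bmatrix}\succ0,\qquad\operatorname{tr}Z\le\gamma_{\rm p},\tag{11}$$

where a decoupled block $-I$ is omitted and

$$P_1=\operatorname{diag}(N,\lambda_{\rm s}I,\lambda_{\rm u}I,\gamma_{\rm p}I),\qquad P_2=\operatorname{diag}\big(N,\lambda_{\rm s}^{-1}D_0,\lambda_{\rm u}^{-1}\overline D_{\rm post}\big),$$

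$$G=\begin{bmatrix}\hat A_0N+\hat B_0M&I+\hat B_0K_{\rm s}&I&I\\ \begin{bmatrix}N\\M\end{bmatrix}&\begin{bmatrix}0\\K_{\rm s}\end{bmatrix}&0&0\\ \begin{bmatrix}N\\M\end{bmatrix}&\begin{bmatrix}0\\K_{\rm s}\end{bmatrix}&0&0\end{bmatrix}.$$

In particular, (11) implies $N\succ0$, $\overline D_{\rm post}\succ0$ and $\gamma_{\rm p}>0$. Given an estimate $\tilde\theta=[\tilde A,\tilde B]$, the scheduled control law is $u_k=MN^{-1}x_k+K_{\rm s}(\tilde\theta-\hat\theta_0)\phi_k$. Solving for $u_k$ gives the gain

$$K=\big(I-K_{\rm s}(\tilde B-\hat B_0)\big)^{-1}\big(MN^{-1}+K_{\rm s}(\tilde A-\hat A_0)\big).\tag{12}$$

**Lemma 2.** *Let (11) hold, and let $\tilde\theta\in\mathbf\Theta_0$ and $\theta=[A,B]$ satisfy $\|\theta-\tilde\theta\|_{\overline D_{\rm post}}\le1$. Then the inverse in (12) exists, $A+BK$ is Schur stable, and $K$ achieves (2) for the system $\theta$.*

*Proof.* Let $\Delta_{\rm s}=\tilde\theta-\hat\theta_0$ and $\Delta_{\rm u}=\theta-\tilde\theta$, so that $\Delta_{\rm s}D_0\Delta_{\rm s}^\top\preceq I$ and $\Delta_{\rm u}\overline D_{\rm post}\Delta_{\rm u}^\top\preceq I$. Take any $w,\eta\in\mathbb R^{n_{\rm x}}$ and any $\phi=(Nv,u)$ with $u=Mv+K_{\rm s}\Delta_{\rm s}\phi$. Put $w^{\rm s}=\Delta_{\rm s}\phi$, $w^{\rm u}=\Delta_{\rm u}\phi$, and

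$$g=(v,w^{\rm s},w^{\rm u},w),\qquad f=(\eta,\ \lambda_{\rm s}\Delta_{\rm s}^\top w^{\rm s},\ \lambda_{\rm u}\Delta_{\rm u}^\top w^{\rm u}).$$

Then $Gg=(\theta\phi+w,\phi,\phi)$. With $r=\lambda_{\rm s}\|w^{\rm s}\|^2+\lambda_{\rm u}\|w^{\rm u}\|^2$, we have

$$\begin{aligned}f^\top Gg&=\eta^\top(\theta\phi+w)+r,\\ g^\top P_1g&=v^\top Nv+\gamma_{\rm p}\|w\|^2+r,\\ f^\top P_2f&\le\eta^\top N\eta+r.\end{aligned}$$

Evaluate the first inequality in (11) at $(g,f)$. The terms $r$ cancel, and

$$2\eta^\top(\theta\phi+w)<v^\top Nv+\gamma_{\rm p}\|w\|^2+\eta^\top N\eta\qquad\text{if }(g,f)\ne0.\tag{13}$$

Suppose that $u=K_{\rm s}(\tilde B-\hat B_0)u$ for some $u\neq0$, and take $v=w=\eta=0$. Then $w^{\rm s}\ne0$ because $u=K_{\rm s}w^{\rm s}$, and (13) reads $0<0$. Hence the inverse in (12) exists.

Now let $A_K=A+BK$ and $H=A_KNA_K^\top+\gamma_{\rm p}^{-1}I$. For $\eta\ne0$, take $v=A_K^\top\eta$, $u=KNv$ and $w=\eta/\gamma_{\rm p}$. Then (13) reads $2\eta^\top H\eta<\eta^\top H\eta+\eta^\top N\eta$. Thus $H\prec N$, and $A_K$ is Schur stable.

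The closed-loop covariances satisfy $X_0=0$ and $X_{k+1}=A_KX_kA_K^\top+\sigma_{\rm w}^2I$. They increase, and $H\prec N$ gives $X_k\preceq\gamma_{\rm p}\sigma_{\rm w}^2N$ by induction. The second inequality in (11) gives $CNC^\top\prec Z$, so

$$\lim_{k\to\infty}\mathbb E\|z_k\|^2\le\gamma_{\rm p}\sigma_{\rm w}^2\operatorname{tr}(CNC^\top)<\gamma_{\rm p}^2\sigma_{\rm w}^2.\qquad∎$$

## VI. Dual Control

### A. The algorithm

Algorithm 1 of [1] consists of the following steps.

1. Minimize $\gamma_{\rm e}\ge0$ subject to $\sum_i\|a_i\|^2\le\gamma_{\rm e}^2$, (6) and (11). For fixed $\epsilon,\lambda_{\rm s},\lambda_{\rm u}$ and $\tilde U$, this is an SDP.
2. Apply (4) and compute $\hat\theta_T$.
3. Compute the projection $\tilde\theta_T=\arg\min_{\theta\in\mathbf\Theta_0}\|\theta-\hat\theta_T\|_{\overline D_{\rm post}}$.
4. Apply $u_k=Kx_k$ for $k\ge T$, with $K$ given by (12) at $\tilde\theta=\tilde\theta_T$.

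The gain in Step 4 always exists, by Lemma 2 with $\theta=\tilde\theta$.

### B. Theoretical analysis

**Theorem 2.** *Let Assumptions 1–3 hold, and run the algorithm with any feasible point of Step 1. With probability at least $1-2\delta-\kappa/T$ over the prior and the exploration noise, the closed loop is stable and achieves the $H_2$ performance bound $\gamma_{\rm p}$. In particular, this probability is at least $1-3\delta$ whenever $T\ge\kappa/\delta$.*

*Proof.* By Lemma 1 and Theorem 1, both events in (3) and the event $D_T\succeq\overline D_T$ hold together with probability at least $1-2\delta-\kappa/T$. Suppose that they do. The projection onto the closed convex set $\mathbf\Theta_0$ is non-expansive and fixes $\theta_{\rm tr}$. Therefore

$$\|\theta_{\rm tr}-\tilde\theta_T\|_{\overline D_{\rm post}}\le\|\theta_{\rm tr}-\hat\theta_T\|_{\overline D_{\rm post}}\le\|\theta_{\rm tr}-\hat\theta_T\|_{D_0+D_T}\le1.$$

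Since $\tilde\theta_T\in\mathbf\Theta_0$, Lemma 2 applies. ∎

This proves [1, Thm. 2], with its standing assumption $T\to\infty$ [1, Sec. III-A] replaced by $T\ge\kappa/\delta$. The following remarks cover two variants in [1]. Neither is used in the proof above.

**Remark 1** (Steady-state model). If transients are neglected, as in [1], the margin $l$ gives a statement for every $T$. Let $R$ have columns $\frac1T\sum_k\phi_k\zeta_i^{-k}-V_ia_i$. As in [10, Lem. 3], the inequalities of Bessel and Young give

$$\tfrac1T\xi^\top Q\xi\ge\|s+R^\top\xi\|^2\ge(1-\epsilon)\big(\|s\|^2-\tfrac1\epsilon\|R\|^2\|\xi\|^2\big).$$

If $\|R\|\le l$, then (8) yields $D_T\succeq D_T/L\succeq\overline D_T$. Hence $\kappa/T$ in Theorem 2 may be replaced by $\mathbb P(\theta_{\rm tr}\in\mathbf\Theta_0,\ \|R\|>l)$.

In the steady-state model, the columns of $R$ are $Y_i\bar w_i$. Here $\bar w_i$ are the Fourier coefficients of the noise, and $Y_i$ are its transfer matrices, with $\|[Y_1,\dots,Y_L]\|\le\gamma_{\rm y}$ on $\mathbf\Theta_0$. Then $\|R\|\le\gamma_{\rm y}\max_i\|\bar w_i\|$. The choice $l=\gamma_{\rm y}l_1$ thus gives $1-3\delta$ for every $T$, provided that $\mathbb P(\max_i\|\bar w_i\|>l_1)\le\delta$.

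This is the property of $l_1$ asserted in [1, (39)], although the value chosen there is a quantile for a single frequency. Theorem 2 covers that value regardless, since it holds for every $l\ge0$.

**Remark 2** (Sample-based constants). In [1, App. C], $\Gamma_{\rm v}$ may instead be computed from independent samples of the prior restricted to $\mathbf\Theta_0$. The scenario approach [11] then ensures that, with probability at least $1-\beta$ over the samples, (5) fails on at most a fraction $\delta$ of the prior mass of $\mathbf\Theta_0$.

Assume stability on $\mathbf\Theta_0$ as before. Theorem 1 uses (5) only at the true parameter, so the failure probability grows by at most $\delta(1-\delta)+\beta$. For $T\ge\kappa/\delta^2$, performance holds with probability at least $1-3\delta-\beta$. This implies the bound $1-3\delta-2\beta$ in the footnote to [1, Thm. 2].

### C. Discussion

*Summary:* The proof of Theorem 2 uses no sub-Gaussian spectral lines, Fourier transform of the noise, or robust bound on the noise transfer matrix. This removes Section III-B, Lemmas 2 and 4, and Appendices B and D of [1]. Inequality (13) replaces Appendix E of [1] and the LPV theorems on which it rests. The proof also shows that the noise margin can be set to $l=0$ when $T\ge\kappa/\delta$.

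*Limitations:* The constant $\kappa$ is conservative and does not certify the horizon $T=100$ used in the example of [1]. Some restriction on $T$ is unavoidable for the exact system (1), as the Appendix shows. As in [1], the guarantee is Bayesian.

*Related approaches:* Normalizing the empirical covariance by its mean, and controlling it through $\sum_k\|A^k\|$, follows Jedra and Proutiere [12]. They treat systems without input and obtain exponential tails from the Hanson–Wright inequality and a covering argument. Here a second moment suffices, and it allows an arbitrary mean.

Wagenmaker and Jamieson [13] bound the excitation under periodic inputs by separating the steady-state response from the transient and the noise. In [10], the transient enters the exploration constraint as an additional amplitude-dependent term. The Cayley–Hamilton step in Part II avoids such a term.

Evaluating a matrix inequality at a chosen vector is the elementary direction of the S-procedure [14]. Part I applies it to the relaxation in [1, Lem. 3], and Lemma 2 is a direct proof of the special case of [8] that is needed here.

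## VII. Conclusion

We have given an elementary proof of the performance guarantee of [1]. Under Assumptions 1–3 and for $T\ge\kappa/\delta$, the expected excitation exceeds the planned excitation, and the actual excitation is close to its mean with probability at least $1-\delta$. The projected estimate is then accurate enough, with high probability, for a single substitution in the synthesis inequality to give the $H_2$ bound.

## Appendix: The exploration time cannot be arbitrary

We show that the bound $1-3\delta$ can fail under Assumptions 1–3 if $T$ is unrestricted. Let $n_{\rm x}=n_{\rm u}=C=T=L=1$, $\omega_1=0$ and $x_0=0$. Take $\hat\theta_0=[0,1]$ and $D_0=\operatorname{diag}(25,d)$ with $d\ge25$. On $\mathbf\Theta_0$ we have $|A|\le\frac15$ and $|B/(1-A)-1|\le\frac12$, so Assumption 2 holds with $\Gamma_{\rm v}=I/4$.

Fix any $l\ge0$, and take $\epsilon=\frac12$, $U_{\rm e}=\tilde U=a$ and $\tau=a^2/2$. For all complex $b,\xi_1,\xi_2$,

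$$|b|^2+|b-\xi_1-\xi_2|^2\ge\tfrac12|\xi_1+\xi_2|^2\ge\tfrac38|\xi_1|^2-\tfrac32|\xi_2|^2.$$

Hence (6) holds with $\bar c\,\overline D_T=\operatorname{diag}(a^2/16-l^2,\,-a^2-l^2)$. Choosing first $a$ and then $d$ large makes $\overline D_{\rm post}$ exceed any multiple of $I$.

For $\gamma_{\rm p}>1$, take $N=\lambda_{\rm s}=1$, $M=0$, $K_{\rm s}=-1$ and $Z=\gamma_{\rm p}$. Then (11) reduces to

$$\lambda_{\rm u}^{-1}+\gamma_{\rm p}^{-1}<1,\qquad D_0^{-1}+\lambda_{\rm u}\overline D_{\rm post}^{-1}\prec I.$$

Both inequalities hold for suitable $\lambda_{\rm u}$, $a$ and $d$.

However, the only observation is $x_1=B_{\rm tr}a+w_0$. Thus $B_{\rm tr}K$ is independent of $A_{\rm tr}\sim\mathcal N(0,1/(25c_\delta))$. The bound (2) requires $(A_{\rm tr}+B_{\rm tr}K)^2<1-\gamma_{\rm p}^{-2}$. The probability of this event tends to zero as $\gamma_{\rm p}\downarrow1$, uniformly in $a$ and $d$.
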